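\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\e}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\brn}{{\mathbb{R}^n}}
\newcommand{\pr}{\mathcal{P}}
\newcommand{\lr}{\mathcal{L}}
\newcommand{\sr}{\mathcal{S}}
\newcommand{\rr}{\mathcal{R}}
\newcommand{\mr}{\mathcal{M}}
\newcommand{\f}{\mathscr{F}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\jy}{\langle y\rangle}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks[2]

\title{Counterexamples and Sharp Conditions for a Class of Degenerate Mean Field Game Master Equations}
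\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean field games with convex costs, a small mean field effect, and affine dynamics that do not depend on the distribution. The diffusion coefficient is uncontrolled, and may be degenerate and unbounded. Suppose that it is $\alpha$-H\"older in time, that the costs are of class $C^k$ with $2\le k\le 3$, and that the initial distribution has a moment of order $q\ge2$. We show that the single number $\kappa=\frac{3+2\alpha}{1+2\alpha}$ is critical for both $k$ and $q$. For $\alpha\in(0,1]\setminus\{\frac12\}$, the value functional is differentiable in time for all such data if and only if $k>\kappa$ and $q\ge\kappa$. It is then the unique regular solution of the master equation, the second derivative in the nonlocal term being taken along the noise. Below the threshold we find its optimal H\"older exponent in time. The counterexamples are explicit and one-dimensional. They show that a theorem of Bensoussan, Huang, Tang and Yam on classical solvability under a second moment does not hold as stated, and that the $C^3$ assumption of that theorem cannot be lowered to $C^{3-\epsilon}$ even for compactly supported distributions. For $\alpha>\frac12$, on the other hand, $C^2$ costs and second moments suffice.
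\end{abstract}

\section{Introduction}

The theory of mean field games (MFGs) goes back to Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC}. Its master equation describes the value of a player as a function of time, state and population distribution. For classical solutions we refer to Cardaliaguet--Delarue--Lasry--Lions \cite{CDLL}, Carmona--Delarue \cite{CD}, Chassagneux--Crisan--Delarue \cite{CCD} and Gangbo--M\'esz\'aros--Mou--Zhang \cite{GMMZ}, and for the linear equation to Buckdahn--Li--Peng--Rainer \cite{BLPR}. For degenerate or absent idiosyncratic noise, see Bansil--M\'esz\'aros--Mou \cite{BMM}, Bensoussan--Huang--Tang--Yam \cite{BHTY,BHTY2}, Cardaliaguet--Seeger--Souganidis \cite{CSS} and Mou--Zhang--Zhou \cite{MZZ}. For weak solutions with nonsmooth data and nondegenerate noise, see Mou--Zhang \cite{MZ}.

This paper asks how far the global solvability theorem of \cite{BHTY} can be improved. Given a flow of distributions $m(\cdot)$, a player starting from $x$ at time $t$ minimizes
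\begin{equation}\label{game}
\left\{\begin{aligned}
&J_{tx}(v;m):=\e\left[\int_t^T f(s,X(s),m(s),v(s))\,ds+g(X(T),m(T))\right],\\
&dX(s)=b(s,X(s),v(s))\,ds+\sigma(s,X(s))\,dB(s),\qquad X(t)=x.
\end{aligned}\right.
\end{equation}
Here $b$ is affine in $(x,v)\in\brn\times\br^d$ and $\sigma$ is affine in $x$. The flow is an equilibrium if it is the law of the optimal state when the initial state is drawn from $\mu$. For convex costs with a small mean field effect there is exactly one equilibrium $m^{t,\mu}$, and the value functional is $V(t,x,\mu):=\inf_vJ_{tx}(v;m^{t,\mu})$. Let $H(s,x,m,p):=\min_v[p^\top b(s,x,v)+f(s,x,m,v)]$, with minimizer $\widehat v(s,x,m,p)$. The master equation reads
\begin{equation}\label{master}
\left\{\begin{aligned}
&\partial_tU+H(t,x,\mu,D_xU)+\tfrac12\Tr\left[(\sigma\sigma^\top)(t,x)D_x^2U\right]+\mr U=0,\quad t\in[0,T),\\
&U(T,x,\mu)=g(x,\mu),
\end{aligned}\right.
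\end{equation}
where $b^U(t,y,\mu):=b(t,y,\widehat v(t,y,\mu,D_xU(t,y,\mu)))$ and
\[
\mr U(t,x,\mu):=\int_\brn\left\{b^U(t,y,\mu)^\top D_y\frac{dU}{d\nu}(t,x,\mu)(y)+\frac12\Tr D_\sigma^2\frac{dU}{d\nu}(t,x,\mu)(y)\right\}\mu(dy).
\]
The matrix $D^2_\sigma u(y)$ is the second derivative at $h=0$, in the sense of Taylor expansions, of $h\mapsto u(y+\sigma(t,y)h)$. It equals $\sigma^\top D^2u\,\sigma$ when $u$ is $C^2$.

Theorem 6.1 of \cite{BHTY} states that $V$ is a classical solution of \eqref{master} for all $\mu\in\pr_2$, provided that the costs are $C^3$ and the coefficients are continuous in time. We show that the moments of $\mu$, the smoothness of the costs and the time regularity of $\sigma$ cannot be chosen independently. Let $\sigma$ be $\alpha$-H\"older in time with $\alpha\in(0,1]$, let the costs be $C^k$ with $k\in[2,3]$, and let $\mu\in\pr_q$ with $q\ge2$; see Section~\ref{sec:FB} for the exact assumptions. Set
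\begin{equation}\label{kappa}
\kappa:=\frac{3+2\alpha}{1+2\alpha},\qquad \vartheta:=\Big(\alpha+\frac12\Big)\big(\min\{k,q\}-1\big).
\end{equation}
Our main result, Theorem~\ref{thm:main}, says that for $\alpha\ne\frac12$, the functional $V$ is differentiable in time and solves \eqref{master} for all such data if and only if
\[
k>\kappa\quad\text{and}\quad q\ge\kappa .
\]
When $\min\{k,q\}<\kappa$, it is locally $\vartheta$-H\"older in time, and this exponent is optimal. For $\alpha=\frac12$ we prove solvability when $k,q>2$, and leave the cases $k=2$ and $q=2$ open.

Three consequences concern \cite{BHTY} directly. First, Theorems 5.4 and 6.1 there fail as stated, already for scalar games with $C^\infty$ costs (Remark~\ref{rk:source}). The failure is that $\partial_tV$ does not exist, so it cannot be repaired by another reading of the nonlocal term. Second, $\kappa\uparrow3$ as $\alpha\downarrow0$. Hence, under mere continuity in time, no exponent below $3$ is sufficient for either the costs or the moments. Third, $\kappa<2$ when $\alpha>\frac12$. In particular, for a time-independent $\sigma$, equation \eqref{master} holds on all of $\pr_2$ with $C^2$ costs. This is one derivative less than in \cite{BHTY,BHTY2}. The results of \cite{BLPR,CCD,MZZ} likewise differentiate twice a system of characteristics, which for the Pontryagin system means three derivatives of the costs. We know of no earlier lower bound for these assumptions.

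The exponent $\kappa$ has a simple heuristic explanation. During a time $\tau$, the time variation of $\sigma$ moves a player located at distance $R$ by about $\ell=R\tau^{\alpha+1/2}$, in a direction that the later noise need not smooth. The function $\frac{dV}{d\nu}$ has one derivative less than the costs, and its slope can be of order $R$. So for $\ell\le1$ its mean can change by $R\ell^{k-1}$. For $R=1$ this is $o(\tau)$ exactly when $k>\kappa$, and for $\ell=1$ it equals $\tau R^\kappa$.

For the positive part no Hessian flow is available. We take the first-order theory from \cite{BHTY}, and use a duality argument, in the spirit of \cite{CDLL}, to write $\frac{dV}{d\nu}$ as a solution of a linear Kolmogorov equation. We then compose this solution with the Milstein expansion of the state, which lifts it to the free nilpotent group of step two. The lifting follows an idea of Rothschild--Stein \cite{RS}, and the dyadic approximation that we use on the group is that of Caffarelli \cite{Caf} and Wang \cite{Wang}. The outcome is a partial Schauder estimate. Earlier ones, such as those of Dong--Kim \cite{DK}, Biagi--Bramanti \cite{BB} and Chaudru de Raynal--Honor\'e--Menozzi \cite{CHM}, assume ellipticity or a H\"ormander condition, and we assume neither. That oscillations at infinity can spoil the regularity of degenerate Kolmogorov equations was shown by Hairer--Hutzenthaler--Jentzen \cite{HHJ}, for coefficients with unbounded derivatives.

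Section~\ref{sec:FB} lists the assumptions and the results that we quote. Section~\ref{sec:mu} gives the representation of $\frac{dV}{d\nu}$, and Section~\ref{sec:noise} the estimate along the noise. Section~\ref{sec:V} treats the time regularity of $V$. Section~\ref{sec:master} contains the uniqueness theorem, the counterexamples and the main theorem. The proofs are in Appendices~\ref{app:FB}--\ref{app:master}. The counterexamples rely only on Lemma~\ref{lem:known} and can be read first.

\subsection{Notations}

The process $B$ is an $n$-dimensional Brownian motion. The filtration $\{\f_t\}$ is the augmented one generated by $B$ and an independent atomless $\sigma$-field $\f_0$. We write $\lr(\xi)$ for the law of $\xi$ and $\|\xi\|_l$ for its $L^l$-norm. The spaces $\lr^2(t,T)$ and $\sr^2(t,T)$ consist of the progressively measurable processes with $\e\int_t^T|X|^2ds<\infty$ and $\e\sup_s|X|^2<\infty$, respectively. Controls belong to $\lr^2(t,T)$. The set $\pr_q$ of probability measures on $\brn$ with a finite $q$-th moment carries the Wasserstein metric $W_q$. Unless stated otherwise, continuity and boundedness in $\mu$ refer to $W_2$.

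As in \cite{CD}, the linear functional derivative of $F:\pr_2\to\br$ is a continuous function $\frac{dF}{d\nu}(m)(y)$, of at most quadratic growth in $y$ uniformly on bounded sets of $m$, such that
\[
F(m')-F(m)=\int_0^1\!\!\int_\brn\frac{dF}{d\nu}(m+\lambda(m'-m))(y)\,(m'-m)(dy)\,d\lambda .
\]
We normalize it to vanish at $y=0$. We put $\jy:=1+|y|$ and $Qh^{\otimes2}:=h^\top Qh$. For $\psi\in C^1(\brn)$ and $\beta\in[0,1]$, let
\[
[\psi]_\beta:=\sup_y\frac{|D\psi(y)|}{\jy}+\sup_{y\ne y'}\frac{|D\psi(y)-D\psi(y')|}{(\jy+\langle y'\rangle)|y-y'|^\beta}.
\]
Throughout, $\gamma:=1+2\alpha$ and $\bar\gamma:=\min\{\gamma,2\}$, so that $\kappa=1+2/\gamma$.

\section{Forward-backward systems}\label{sec:FB}

We write $Df$ and $D^2f$ for the gradient and Hessian of $f$ in $(x,v)$. The following three assumptions are always in force. They correspond to (A1), (A2), (A3') and (A4) of \cite{BHTY}, which are the conditions for global solvability there without the third derivatives.

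\medskip
\textbf{(H1)} We have $b(s,x,v)=b_0(s)+b_1(s)x+b_2(s)v$, and the columns of $\sigma$ are $\sigma^j(s,x)=\sigma_0^j(s)+\sigma_1^j(s)x$. All these coefficients are continuous in $s$.

\textbf{(H2)} The costs $f,g$ are continuous, with at most quadratic growth in $(x,W_2(m,\delta_0),v)$. The derivatives $D^2f$, $D_x^2g$, $D_y\frac{d}{d\nu}Df$ and $D_y\frac{d}{d\nu}D_xg$ are bounded and jointly continuous. The derivatives $D_y\frac{df}{d\nu}$ and $D_y\frac{dg}{d\nu}$ are jointly continuous, and Lipschitz in $(x,m,v,y)$ uniformly in $s$.

\textbf{(H3)} Let $L_x,L_v,L_g$ be bounds for $D_y\frac{d}{d\nu}D_xf$, $D_y\frac{d}{d\nu}D_vf$, $D_y\frac{d}{d\nu}D_xg$. Then
\[
D^2f\ge\begin{pmatrix}2\lambda_xI&0\\0&2\lambda_vI\end{pmatrix},\quad D_x^2g\ge2\lambda_gI,\quad\text{with}\quad\lambda_v>0,\quad\lambda_x\ge\frac{L_v^2}{8\lambda_v}+\frac{L_x}2,\quad\lambda_g\ge\frac{L_g}2 .
\]

The two conditions that we vary have parameters $\alpha\in(0,1]$ and $k\in[2,3]$.

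\medskip
\textbf{(T$_\alpha$)} The maps $\sigma_0^j$ and $\sigma_1^j$ are $\alpha$-H\"older continuous.

\textbf{(C$_k$)} Uniformly in the other variables, $D^2f$ and $D_x^2g$ are $(k-2)$-H\"older in $(x,v)$, and $D_y\frac{d}{d\nu}Df$ and $D_y\frac{d}{d\nu}D_xg$ are $(k-2)$-H\"older in $y$.

\medskip
Condition (C$_2$) adds nothing to (H2), and (C$_3$) follows from (A2') of \cite{BHTY}. The maximum principle leads to the system
\begin{equation}\label{FB}
\left\{\begin{aligned}
dY&=b(s,Y,v)\,ds+\sigma(s,Y)\,dB,\qquad v=\widehat v(s,Y,m(s),P),\\
-dP&=\Big[b_1^\top P+\sum_j(\sigma_1^j)^\top\Lambda^j+D_xf(s,Y,m(s),v)\Big]ds-\Lambda\,dB,\\
P(T)&=D_xg(Y(T),m(T)).
\end{aligned}\right.
\end{equation}
We use the subscript $t\xi$ when $Y(t)=\xi\in L^2(\f_0)$ has law $\mu$ and $m(s)=\lr(Y(s))$. We use the subscript $tx\mu$ when $Y(t)=x$ and $m=m^{t,\mu}$. With either subscript, $\theta$ stands for $(Y,m^{t,\mu},v)$. The next lemma is all that we take from \cite{BHTY}. It concerns only first-order derivatives of \eqref{FB}, and is not affected by our counterexamples.

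\begin{lemma}[{\cite[Lemmas 2.2, 2.8--2.10, Theorems 3.2, 4.1, 5.1]{BHTY}}]\label{lem:known}
Assume (H1)--(H3).

(i) Both systems have unique solutions. They give the unique equilibrium $m^{t,\mu}(s)=\lr(Y_{t\xi}(s))$ and the unique optimal control $v_{tx\mu}$. As an element of $\sr^2(t,T)$, the triple $(Y,P,v)$ has linear growth and is Lipschitz in $\xi$, respectively in $(x,\mu)$. The constants depend only on $T$, $\lambda_v$, the dimensions, and the bounds on $[t,T]$ of the data in (H1) and (H2).

(ii) This triple is G\^ateaux differentiable in $\xi$, respectively in $x$, and the derivatives solve the formally differentiated systems.

(iii) The functional $V$ is $C^2$ in $x$, with $D_xV=P_{tx\mu}(t)$ and $D_x^2V=D_xP_{tx\mu}(t)$.
\end{lemma}

In particular, $D_xV$ is Lipschitz in $(x,\mu)$. Uniqueness gives the flow property, and so $P(s)=D_xV(s,Y(s),m^{t,\mu}(s))$. Hence $Y_{tx\mu}$ and $Y_{t\xi}=Y_{tx\mu}|_{x=\xi}$ solve
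\begin{equation}\label{closed}
dY(s)=b^V(s,Y(s),m^{t,\mu}(s))\,ds+\sigma(s,Y(s))\,dB(s),
\end{equation}
and for $t\le t'\le T$,
\begin{equation}\label{DPP}
V(t,x,\mu)=\e\left[\int_t^{t'}f(s,\theta_{tx\mu}(s))\,ds+V\big(t',Y_{tx\mu}(t'),m^{t,\mu}(t')\big)\right].
\end{equation}
We need the following complement, proved in Appendix~\ref{app:FB}.

\begin{lemma}\label{lem:drift}
Under (H1)--(H3) and (C$_k$), the functionals $V$, $D_xV$, $D_x^2V$, $b^V$ and $D_yb^V$ are jointly continuous. Uniformly in the other variables, $b^V$ is Lipschitz in $(y,\mu)$ and $D_yb^V$ is $(k-2)$-H\"older in $y$.
\end{lemma}

\section{Derivative of $V$ in $\mu$}\label{sec:mu}

The effect on $V$ of a player located at $y$, including the reaction of all other players, is an expected cost along the optimal path from $y$. The proof is in Appendix~\ref{app:mu}.

\begin{theorem}\label{thm:rep}
Under (H1)--(H3) and (C$_k$), the derivative $\frac{dV}{d\nu}$ exists and $D_y\frac{dV}{d\nu}$ is jointly continuous. For each $(t,x,\mu)$ there are functions $\phi(s,y)$ and $\psi(y)$, measurable in $s$, $C^1$ in $y$ and vanishing at $y=0$, such that, up to an additive constant,
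\begin{equation}\label{rep}
\frac{dV}{d\nu}(t,x,\mu)(y)=\e\left[\int_t^T\phi(s,Y_{ty\mu}(s))\,ds+\psi(Y_{ty\mu}(T))\right].
\end{equation}
For $0\le\beta\le k-2$ they satisfy $\sup_s[\phi(s,\cdot)]_\beta+[\psi]_\beta\le C(1+|x|+W_2(\mu,\delta_0))$.
\end{theorem}

\section{Second-order derivatives along the noise}\label{sec:noise}

We begin with a generic lemma. Let $\mathbb G$ be the set of pairs $z=(h,\zeta)$, where $h\in\brn$ and $\zeta$ is an antisymmetric $n\times n$ matrix, and put $|z|:=|h|+|\zeta|^{1/2}$. Let $Z^z$ be the diffusion on $\mathbb G$ that starts from $z$ and solves
\begin{equation}\label{Z}
dh^i=dB^i,\qquad d\zeta^{ij}=\tfrac12\big(h^i\,dB^j-h^j\,dB^i\big).
\end{equation}
For every $l<\infty$ we have $\big\||Z^z(r)|\big\|_l\le C_l(|z|+\sqrt r)$. In the weighted degree of a polynomial in $(s,h,\zeta)$, the variable $h$ counts once and the variables $s,\zeta$ count twice.

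\begin{lemma}\label{lem:camp}
Let $\eta\in(0,3)\setminus\{1,2\}$, $\delta\in(0,1]$ and $N\ge0$. Let $F$ be continuous on $[0,\delta]\times\mathbb G$, with $|F(s,z)|\le K(1+|z|)^N$ and
\[
\big|F(s,z)-\e F(s',Z^z(s'-s))\big|\le K\big(\sqrt{s'}+|z|\big)^\eta(1+|z|)^N,\qquad0\le s\le s'\le\delta.
\]
Then there is a polynomial $\Pi$ of weighted degree less than $\eta$, with coefficients bounded by $CK$, such that $|F-\Pi|(s,z)\le CK(\sqrt s+|z|)^\eta(1+|z|)^N$. Here $C=C(n,\eta,\delta,N)$.
\end{lemma}

We apply it to functions of the form \eqref{rep}. For $u\in C^1(\brn)$ and $y,h,w\in\brn$, define
\begin{equation}\label{rem}
\begin{aligned}
\rr_t[u](y;h,w)&:=u(y+\sigma(t,y)h+w)-u(y)-Du(y)^\top(\sigma(t,y)h+w),\\
\varrho&:=|h|+\big(|w|/\jy\big)^{1/\bar\gamma}.
\end{aligned}
\end{equation}
Thus $h$ is a displacement along the noise, and $w$ is a smaller displacement in an arbitrary direction.

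\begin{theorem}\label{thm:kol}
Assume (H1) and (T$_\alpha$), and let $\beta\in[0,1]$. Let $a(s,y)$ and $D_ya(s,y)$ be continuous on $[t,T]\times\brn$, and let $L$ bound $|a(s,0)|$, $|D_ya|$ and the $\beta$-H\"older constant of $D_ya$ in $y$. Let $\phi,\psi$ vanish at $y=0$, with $\sup_s[\phi(s,\cdot)]_\beta+[\psi]_\beta\le M$. Define
\[
u(y):=\e\left[\int_t^T\phi(s,Y(s))\,ds+\psi(Y(T))\right],\qquad dY=a(s,Y)\,ds+\sigma(s,Y)\,dB,\quad Y(t)=y.
\]
Then $[u]_\beta\le CM$. Suppose further that $t\le T-\delta$, put $\eta:=\gamma(1+\beta)$, and assume one of the following:
\[
\text{(a) }\ \gamma\le2,\quad\gamma\beta<1,\quad\eta\ne2;\qquad\qquad\text{(b) }\ 2<\gamma<3,\quad\beta=0.
\]
Then for each $y$ there is a symmetric matrix $Q$, with $|Q|\le CM\jy^{2+\beta}$ and $Q=0$ if $\eta<2$, such that for $\varrho\le1$,
\begin{equation}\label{expansion}
\Big|\rr_t[u](y;h,w)-\tfrac12Qh^{\otimes2}\Big|\le CM\jy^{2+\beta}\varrho^\eta+C\,\mathbf 1_{\{\gamma>2\}}\jy\varrho^2\!\!\sup_{|y'-y|\le C\jy\varrho}\!\!|Du(y')-Du(y)|.
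\end{equation}
The constant $C$ depends only on $n,T,L,\alpha,\beta,\delta$ and $\sigma$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:noise}.

\section{Regularity of the value functional}\label{sec:V}

From now on (T$_\alpha$) holds and $q\ge2$.

\begin{definition}\label{def:reg}
A functional $U$ on $[0,T]\times\brn\times\pr_2$ is \emph{$q$-regular} if the following hold, with $u:=\frac{dU}{d\nu}(t,x,\mu)$.

(R1) The functionals $U$, $D_xU$, $D_x^2U$ and $D_y\frac{dU}{d\nu}$ are jointly continuous, and $D_xU$ is Lipschitz in $(x,\mu)$ uniformly in $t$.

(R2) We have $|Du(y)|\le K\jy$, and $|\rr_t[u](y;h,w)|\le K\jy^q\varrho^2$ for $\varrho\le1$. The constant $K$ is uniform for $t$ away from $T$ and $(x,\mu)$ in bounded sets.

(R3) We have $\rr_t[u](y;h,w)=\frac12D_\sigma^2u(y)h^{\otimes2}+o(\varrho^2)$ as $\varrho\to0$, uniformly for $(t,x,\mu,y)$ in compact subsets of $[0,T)\times\brn\times\pr_2\times\brn$.

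A \emph{regular solution on $\pr_q$} is a $q$-regular functional that, for all $x\in\brn$ and $\mu\in\pr_q$, is differentiable in $t\in[0,T)$ and satisfies \eqref{master}.
\end{definition}

By (R2) and (R3), $D^2_\sigma\frac{dU}{d\nu}$ is jointly continuous and bounded by $2K\jy^q$. So $\mr U$ is continuous on $[0,T)\times\brn\times(\pr_q,W_q)$, and so is $\partial_tU$ for a regular solution. The classical solutions of \cite[Theorem 6.1]{BHTY} satisfy (R1), and their derivatives $D_y\frac{dU}{d\nu}$, $D_y^2\frac{dU}{d\nu}$ are continuous and bounded for $(x,\mu)$ in bounded sets. Since $\bar\gamma>1$, they are regular solutions on $\pr_2$.

The first-order expansion in time along a flow of measures takes the following form.

\begin{lemma}\label{lem:chain}
Let $U$ be $q$-regular, $\mu\in\pr_q$ and $t<T$. For $t_1<t_2$, let $m_{t_1t_2}$ be the law at time $t_2$ of the solution of
\begin{equation}\label{MV}
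dY=b^U(s,Y,\lr(Y(s)))\,ds+\sigma(s,Y)\,dB,\qquad\lr(Y(t_1))=\mu.
\end{equation}
Then $(t_2-t_1)^{-1}\big[U(t_2,x,m_{t_1t_2})-U(t_2,x,\mu)\big]\to\mr U(t,x,\mu)$ as $t_1,t_2\to t$.
\end{lemma}

\begin{theorem}\label{thm:time}
Assume (H1)--(H3), (T$_\alpha$) and (C$_k$), and let $\kappa,\vartheta$ be given by \eqref{kappa}.

(i) Let $k>\kappa$ and $q\ge\kappa$, with $q>2$ if $\alpha=\frac12$. Then $V$ is a regular solution of \eqref{master} on $\pr_q$.

(ii) Let $\min\{k,q\}<\kappa$. Then for all $x\in\brn$ and $\mu\in\pr_q$, the function $V(\cdot,x,\mu)$ is locally $\vartheta$-H\"older on $[0,T)$.
\end{theorem}

The proofs are in Appendix~\ref{app:V}.

\section{Master equation}\label{sec:master}

The statements of this section are proved in Appendix~\ref{app:master}. Uniqueness needs no relation between the exponents.

\begin{theorem}\label{thm:unique}
Under (H1)--(H3) and (T$_\alpha$), every regular solution of \eqref{master} on $\pr_q$ equals $V$.
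\end{theorem}

\subsection{Counterexamples}

Let $n=d=1$, $T=2$, $\alpha\in(0,\frac12)$ and $A\ge1$. Consider the game
\begin{equation}\label{ex}
\left\{\begin{aligned}
&dX=v\,ds+A(1-s)_+^\alpha X\,dB,\qquad f=\tfrac12v^2,\\
&g(x,m)=G(x)+\tfrac12x^2+\int_\br\big(\varphi(y)-xy\big)\,m(dy).
\end{aligned}\right.
\end{equation}
Here $\varphi$ is smooth and even, and $\varphi''$ is bounded. For $\varphi(y)=\frac12y^2$ the interaction is the usual quadratic one, $\frac12\int(x-y)^2m(dy)$. To define $G$, take an odd $C^1$ function $\chi$ with $|\chi'|\le\frac15$, and put
\[
\Psi(y):=\tfrac14\big(y+\chi(y)\big),\qquad G(x):=\int_0^x\Psi^{-1}(r)\,dr-x^2 .
\]
Then $G$ is even and $\frac43\le G''\le3$. So (H1)--(H3) and (T$_\alpha$) hold, with $\lambda_v=\frac12$, $\lambda_x=L_x=L_v=0$ and $\lambda_g=L_g=1$. Condition (C$_k$) holds when $\chi'$ is $(k-2)$-H\"older.

\begin{lemma}\label{lem:ex}
Let $\xi$ have a symmetric law $\mu\in\pr_2$, and let $\mathsf N$ be an independent standard normal variable. For $0<\tau\le A^{-1/\alpha}$ and $\Sigma:=A^2\tau^\gamma/\gamma$, the value functional of \eqref{ex} satisfies
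\begin{align}
V(1-\tau,0,\mu)-V(1,0,\mu)&=\tfrac14\e\Big[\varphi'(\Psi(\xi))\Big(\chi\big(\xi+\sqrt\Sigma\,\xi\mathsf N\big)-\chi(\xi)\Big)\Big]+O(\tau),\label{left}\\
V(1+\tau,0,\mu)-V(1,0,\mu)&=O(\tau).\label{right}
\end{align}
The constants in $O(\tau)$ do not depend on $A$. Moreover, $V(1,0,\mu)=\int\varphi(\Psi)\,d\mu$.
\end{lemma}

\begin{example}[Too few moments]\label{ex:moment}
Let $2\le q<\kappa$. Take $A=1$, $\chi=\frac15\sin$ and $\varphi(y)=\frac12y^2$. Then $G$ is real analytic, and each of its derivatives of order at least two is bounded. With $y_j:=\frac\pi2+2\pi4^j$ and a normalizing constant $c_q$, let
\[
\mu_q:=c_q\sum_{j\ge1}j^{-2}y_j^{-q}\,(\delta_{y_j}+\delta_{-y_j})\in\pr_q .
\]
Since $\e\sin(y_j+\sqrt\Sigma\,y_j\mathsf N)=e^{-\Sigma y_j^2/2}$, formula \eqref{left} becomes
\begin{equation}\label{series}
V(1,0,\mu_q)-V(1-\tau,0,\mu_q)=\frac{c_q}{10}\sum_{j\ge1}\frac{\varphi'(\Psi(y_j))}{j^2y_j^q}\Big(1-e^{-\Sigma y_j^2/2}\Big)+O(\tau).
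\end{equation}
All terms are positive, and $\varphi'(\Psi(y_j))\ge y_j/4$. Keep only the first $j$ with $y_j\ge\Sigma^{-1/2}$. For small $\tau$ it satisfies $y_j\le4\Sigma^{-1/2}$ and $j\le C|\log\tau|$. As $\gamma(q-1)/2<1$, we obtain
\[
V(1,0,\mu_q)-V(1-\tau,0,\mu_q)\ge c\,\frac{\tau^{(\alpha+1/2)(q-1)}}{|\log\tau|^2}\qquad\text{for small }\tau .
\]
So $V(\cdot,0,\mu_q)$ is not differentiable at $t=1$, and is not H\"older there with any exponent larger than $(\alpha+\frac12)(q-1)$.
\end{example}

\begin{example}[Too few derivatives]\label{ex:smooth}
Let $2\le k\le\kappa$. Take $\varphi(y)=\frac12y^2$ and $\mu=\frac12(\delta_1+\delta_{-1})$. Let $\chi$ be odd, compactly supported and smooth away from $\pm1$, and such that for $r$ near $0$,
\[
\chi(1+r)=|r|^{k-1}\quad\text{if }k>2,\qquad\chi(1+r)=|r|/\big|\log|r|\big|\quad\text{if }k=2 .
\]
A cutoff close enough to $\pm1$ ensures $|\chi'|\le\frac15$. Then (C$_k$) holds, and \eqref{left} gives
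\[
V(1-\tau,0,\mu)-V(1,0,\mu)=\tfrac1{16}\e\chi\big(1+\sqrt\Sigma\,\mathsf N\big)+O(\tau).
\]
If $k>2$, the first term on the right is $(c+o(1))A^{k-1}\tau^{(\alpha+1/2)(k-1)}$ as $\tau\to0$, with $c=c(k,\alpha)>0$. If $k=2$, it is at least $c\,\tau^{\alpha+1/2}/|\log\tau|$ for small $\tau$. So for $k<\kappa$, the function $V(\cdot,0,\mu)$ is not H\"older at $t=1$ with any exponent larger than $(\alpha+\frac12)(k-1)$, which is less than $1$. For $k=\kappa$, the left difference quotients at $t=1$ have upper limit at most $C-cA^{k-1}$, while by \eqref{right} the right ones are at least $-C$. Since $C$ does not depend on $A$, differentiability fails for large $A$ in this case too.
\end{example}

\begin{remark}\label{rk:source}
The definition of the linear functional derivative in \cite{BHTY} also asks that $\frac{dg}{d\nu}(x,m)\in L^2(m)$. Read literally, this excludes $\varphi(y)=\frac12y^2$, but it does not save the theorem. In Example~\ref{ex:moment}, take $q=2$, $\alpha<\frac16$ and
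\[
\varphi(y):=\sum_{j\ge1}4^j\,\omega\big(2^{-j}(|y|-\Psi(y_j))\big),\qquad\omega\in C_c^\infty(-1,1),\quad\omega'(0)=1 .
\]
The summands have disjoint supports. Hence $|\varphi(y)|\le C|y|$, each derivative of $\varphi$ of order at least two is bounded, and $\varphi'(\Psi(y_j))=2^j\ge\frac13y_j^{1/2}$. The assumptions (A1'), (A2'), (A3), (A3') and (A4) of \cite{BHTY} now hold to the letter. Yet \eqref{series} is at least $c\,\tau^{3\gamma/4}/|\log\tau|^2$ for small $\tau$, and $3\gamma/4<1$. So $\partial_tV(1,0,\mu_2)$ does not exist, contrary to \cite[Theorems 5.4 and 6.1]{BHTY}.

The gap is in \cite[(5.7)]{BHTY}, which bounds $D_y^2\frac{dV}{d\nu}$ uniformly in $y$. The formula for this derivative contains the Hessian flow multiplied by $D_y\frac{df}{d\nu}$ and $D_y\frac{dg}{d\nu}$, and these factors may be unbounded in $y$. Our examples do not contradict those theorems when both factors are bounded in $y$.
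\end{remark}

\subsection{The sharp conditions}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1]\setminus\{\frac12\}$, $k\in[2,3]$ and $q\ge2$. Consider all games, of any dimension and horizon, that satisfy (H1)--(H3), (T$_\alpha$) and (C$_k$). The following are equivalent.

(a) For every such game, \eqref{master} has a regular solution on $\pr_q$.

(b) For every such game and all $x\in\brn$, $\mu\in\pr_q$, the function $V(\cdot,x,\mu)$ is differentiable on $(0,T)$.

(c) We have $k>\kappa$ and $q\ge\kappa$.

\noindent When they hold, the solution is unique and equals $V$. When $\min\{k,q\}<\kappa$, the largest exponent with which $V(\cdot,x,\mu)$ is locally H\"older on $[0,T)$, for all such games, all $x$ and all $\mu\in\pr_q$, is $\vartheta$.
\end{theorem}

\begin{remark}
Below $C^3$, the derivative $D_\sigma^2$ in \eqref{master} cannot be replaced by a full Hessian, however regular $\sigma$ is in time. Take $\chi$ and $\varphi$ as in Example~\ref{ex:smooth}, with any $k\in(2,3)$, and restrict the game to $[1,2]$, where $\sigma=0$. For symmetric $\mu$ we have $V(1,0,\mu)=\frac12\int\Psi^2d\mu$. So the even part of $\frac{dV}{d\nu}(1,0,\mu)$ is $\frac12\Psi^2$, which is not twice differentiable at $y=1$.
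\end{remark}

\appendix

\section{Proof of Statements in Section~\ref{sec:FB}}\label{app:FB}

\subsection{Proof of Lemma~\ref{lem:drift}}

By Lemma~\ref{lem:known}(i) and (H2), $V$ is locally Lipschitz in $(x,\mu)$, with a constant of linear growth that is uniform in $t$. Then \eqref{DPP} shows that $V$ is $\frac12$-H\"older in $t$ on bounded sets. Since $D_x^2V$ is bounded, $D_xV$ is jointly continuous. By (H2) and (H3), $\widehat v$ is continuous, and Lipschitz in $(x,m,p)$. So $b^V$ is continuous, and Lipschitz in $(y,\mu)$. By \eqref{closed}, the processes $Y_{t\xi}$ and $Y_{tx\mu}$, kept constant on $[0,t]$, depend continuously on $(t,x,\xi)$ in $\sr^2(0,T)$. Continuity in $\xi$ yields continuity in $\mu$, because a convergent sequence in $\pr_2$ can be lifted to a convergent sequence in $L^2(\f_0)$.

Call $\Xi=(X,W)$ a \emph{variation} if $W\in\lr^2(t,T)$ and
\[
dX=(b_1X+b_2W)\,ds+\sum_j\sigma_1^jX\,dB^j\quad\text{on }[t,T].
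\]
Let $\mathcal N$ be the space of variations with $X(t)=0$. We identify it with the Hilbert space $\lr^2(t,T)$ through $W$. Define the symmetric form
\[
\fa_x(\Xi,\Xi'):=\e\left[\int_t^T\Xi'^\top D^2f(s,\theta_{tx\mu})\,\Xi\,ds+X'(T)^\top D_x^2g\big(Y_{tx\mu}(T),m^{t,\mu}(T)\big)X(T)\right].
\]
It is coercive on $\mathcal N$. Fix a unit vector $e$, and let $\Gamma_x:=(D_xY_{tx\mu}\,e,D_xv_{tx\mu}\,e)$. Apply It\^o's formula to $X^\top D_xP_{tx\mu}e$, and use the derivative in $x$ of the relation $b_2^\top P+D_vf=0$. This gives, for every variation with deterministic $X(t)$,
\begin{equation}\label{ax}
\fa_x(\Gamma_x,\Xi)=X(t)^\top D_x^2V(t,x,\mu)\,e .
\end{equation}
Thus $\Gamma_x$ is the unique variation issued from $e$ such that $\fa_x(\Gamma_x,\cdot)=0$ on $\mathcal N$.

We use the following stability property of coercive equations. Suppose that $\mathsf A_iW_i=\ell_i$ in a Hilbert space, where the operators $\mathsf A_i$ are uniformly coercive and converge strongly to $\mathsf A$, and $\ell_i\to\ell$. Then $W:=\mathsf A^{-1}\ell$ satisfies
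\begin{equation}\label{stab}
\|W_i-W\|\le C\|\ell_i-\mathsf A_iW\|\longrightarrow0 .
\end{equation}
To let $t$ vary, we work in $\lr^2(0,T)$, keep $X$ constant on $[0,t]$, and add $\e\int_0^tW'^\top W\,ds$ to the form. The linear map $(X(0),W)\mapsto X\in\sr^2(0,T)$ is norm continuous in $t$. By dominated convergence, the multiplications by $\mathbf 1_{\{s>t\}}D^2f(s,\theta_{tx\mu})$ and by $D_x^2g$ are strongly continuous in $(t,x,\mu)$. Hence $\Gamma_x$ is continuous in $(t,x,\mu)$, and so is $e^\top D_x^2Ve=\fa_x(\Gamma_x,\Gamma_x)$.

Next, \eqref{ax} gives
\[
e^\top\big[D_x^2V(t,x,\mu)-D_x^2V(t,x',\mu)\big]e=(\fa_x-\fa_{x'})(\Gamma_x,\Gamma_{x'}).
\]
Equation \eqref{closed} has Lipschitz coefficients, and $v_{tx\mu}(s)$ is a Lipschitz function of $Y_{tx\mu}(s)$. Hence $\sup_s\|\Gamma_x(s)\|_4\le C$. By (C$_k$), Lemma~\ref{lem:known}(i) and H\"older's inequality, the right side is at most $C|x-x'|^{k-2}$ in absolute value. The assertions on $D_yb^V$ now follow from
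\[
D_yb^V=b_1-b_2(D_v^2f)^{-1}\big(D_xD_vf+b_2^\top D_x^2V\big).
\]

\section{Proof of Statements in Section~\ref{sec:mu}}\label{app:mu}

\subsection{Proof of Theorem~\ref{thm:rep}}

Fix $(t,x)$ and $\xi\in L^2(\f_0)$ with law $\mu$. Write $m:=m^{t,\mu}$ and $M:=1+|x|+W_2(\mu,\delta_0)$. For functions $\phi,\psi$ and a variation $\Xi=(X,W)$, put
\[
\langle\phi,\psi;\Xi\rangle:=\e\left[\int_t^TD_y\phi(s,Y_{t\xi}(s))^\top X(s)\,ds+D\psi(Y_{t\xi}(T))^\top X(T)\right].
\]
For another variation $\Xi'=(X',W')$, define
\begin{align*}
\phi^0(s,y)&:=\e\Big[\frac{df}{d\nu}(s,\theta_{tx\mu}(s))(y)\Big],&\phi^{\Xi'}(s,y)&:=\e\Big[\Xi'(s)^\top\frac{d}{d\nu}Df(s,\theta_{t\xi}(s))(y)\Big],\\
\psi^0(y)&:=\e\Big[\frac{dg}{d\nu}(Y_{tx\mu}(T),m(T))(y)\Big],&\psi^{\Xi'}(y)&:=\e\Big[X'(T)^\top\frac{d}{d\nu}D_xg(Y_{t\xi}(T),m(T))(y)\Big].
\end{align*}
Let $\ell(\Xi):=\langle\phi^0,\psi^0;\Xi\rangle$ and $\fc(\Xi,\Xi'):=\langle\phi^{\Xi'},\psi^{\Xi'};\Xi\rangle$. Let $\fa$ be the form $\fa_x$ with the subscript $t\xi$ in place of $tx\mu$. By (H3) and Young's inequality,
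\begin{equation}\label{coercive}
(\fa+\fc)(\Xi,\Xi)\ge\int_t^T\!\Big(2\lambda_v\|W\|_2^2+(2\lambda_x-L_x)\|X\|_2^2-L_v\|X\|_2\|W\|_2\Big)ds\ge\lambda_v\!\int_t^T\!\|W\|_2^2\,ds.
\end{equation}

\emph{Step 1: the derivative in $\xi$.} Let $\dot\xi\in L^2(\f_0)$, and let $\Gamma$ be the derivative of $(Y_{t\xi},v_{t\xi})$ in the direction $\dot\xi$. Let $\Gamma^0:=(D_yY_{ty\mu}\dot\xi,D_yv_{ty\mu}\dot\xi)|_{y=\xi}$. Both are variations issued from $\dot\xi$. The computation that gave \eqref{ax}, applied to the two differentiated systems, gives
\begin{equation}\label{orth}
(\fa+\fc)(\Gamma,\Xi)=0,\qquad\fa(\Gamma^0,\Xi)=0,\qquad\Xi\in\mathcal N.
\end{equation}
Let $\mu^\epsilon:=\lr(\xi+\epsilon\dot\xi)$. The difference $V(t,x,\mu^\epsilon)-V(t,x,\mu)$ lies between the values of $J_{tx}(v;m^{t,\mu^\epsilon})-J_{tx}(v;m)$ at $v=v_{tx\mu^\epsilon}$ and at $v=v_{tx\mu}$. The dynamics do not depend on the flow, and $D_y\frac{df}{d\nu}$, $D_y\frac{dg}{d\nu}$ are Lipschitz. So by Lemma~\ref{lem:known}, both values are $\epsilon\ell(\Gamma)+o(\epsilon)$. Hence
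\begin{equation}\label{env}
\frac{d}{d\epsilon}V(t,x,\mu^\epsilon)\Big|_{\epsilon=0}=\ell(\Gamma).
\end{equation}

\emph{Step 2: the dual variation.} By \eqref{coercive} and the Lax--Milgram lemma, there is a unique $\Xi^*=(X^*,W^*)\in\mathcal N$ such that
\begin{equation}\label{dual}
(\fa+\fc)(\Xi,\Xi^*)+\ell(\Xi)=0,\qquad\Xi\in\mathcal N.
\end{equation}
Its norm is at most $CM$. The terms $\fc(\Xi,\Xi^*)$ and $\ell(\Xi)$ involve only the first component of $\Xi$. So \eqref{dual} has the form
\[
\e\left[\int_t^T\Big(W^\top\big(D_v^2f\,W^*+D_xD_vf\,X^*\big)+X^\top\mathsf e\Big)ds+X(T)^\top\mathsf e_T\right]=0,
\]
where the adapted process $\mathsf e$ and the variable $\mathsf e_T$ have $L^2$-norms at most $CM$. Let $P^*$ solve the backward equation in \eqref{FB} with $\mathsf e,\mathsf e_T$ in place of $D_xf,D_xg$. By It\^o's formula, the two terms containing $X$ add up to $\e\int_t^TW^\top b_2^\top P^*ds$. Therefore
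\[
W^*=-(D_v^2f)^{-1}\big(D_xD_vf\,X^*+b_2^\top P^*\big),
\]
and so $\sup_s\|\Xi^*(s)\|_2\le CM$.

Set $\phi:=\phi^0+\phi^{\Xi^*}$ and $\psi:=\psi^0+\psi^{\Xi^*}$. The gradients of $\phi^0,\psi^0$ are Lipschitz in $y$, and at most $CM$ at $y=0$. Those of $\phi^{\Xi^*},\psi^{\Xi^*}$ are bounded and $(k-2)$-H\"older in $y$, with constants $CM$. This proves the stated bounds.

Since $\Gamma-\Gamma^0\in\mathcal N$, equations \eqref{dual} and \eqref{orth} give
\[
\ell(\Gamma)=\ell(\Gamma^0)-(\fa+\fc)(\Gamma-\Gamma^0,\Xi^*)=\ell(\Gamma^0)+\fc(\Gamma^0,\Xi^*)=\langle\phi,\psi;\Gamma^0\rangle .
\]
Let $u_\mu(y)$ be the right side of \eqref{rep}, minus its value at $y=0$. We have shown that the derivative \eqref{env} equals $\e[Du_\mu(\xi)^\top\dot\xi]$.

\emph{Step 3: continuity.} The coefficients of \eqref{dual} are functionals of $(\xi,B)$. So the conditional expectation of $\Xi^*$ given $(\xi,B)$ also solves \eqref{dual}, and it equals $\Xi^*$. Hence $\phi$, $\psi$ and $u_\mu$ depend on $\xi$ only through $\mu$. For each $s$, the form $\fc$ acts by an integral operator with a bounded kernel, which is continuous in probability as a function of $(t,\xi)$ for $t\ne s$. So \eqref{stab} applies as in Appendix~\ref{app:FB}, and $\Xi^*$ is continuous in $(t,x,\xi)$. The processes $Y_{ty\mu}$ and $D_yY_{ty\mu}$ are continuous in $(t,y,\mu)$ by Appendix~\ref{app:FB}. By (H2) and uniform integrability, $Du_\mu(y)$ is jointly continuous in $(t,x,\mu,y)$. Also $|Du_\mu(y)|\le CM\jy$ for $\mu$ in bounded sets.

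\emph{Step 4: the linear functional derivative.} Take independent $\f_0$-measurable variables $\xi\sim\mu$, $\xi'\sim\mu'$ and $\mathsf U$, the last one uniform on $[0,1]$. Then $\xi_\lambda:=\xi+\mathbf 1_{\{\mathsf U\le\lambda\}}(\xi'-\xi)$ has law $\mu_\lambda:=\mu+\lambda(\mu'-\mu)$. Integrate the derivative found in Step 2 along the segment from $\xi_\lambda$ to $\xi_{\lambda+\epsilon}$. If $\nu_r$ are the laws along this segment, we get
\[
V(t,x,\mu_{\lambda+\epsilon})-V(t,x,\mu_\lambda)=\epsilon\int_0^1\e\Big[Du_{\nu_r}\big(\xi+r(\xi'-\xi)\big)^\top(\xi'-\xi)\Big]dr .
\]
As $\epsilon\downarrow0$ we have $\nu_r\to\mu_\lambda$, so the integral tends to $\int u_{\mu_\lambda}\,d(\mu'-\mu)$. This limit is continuous in $\lambda$, and integrating in $\lambda$ shows that $\frac{dV}{d\nu}(t,x,\mu)=u_\mu$.

\section{Proof of Statements in Section~\ref{sec:noise}}\label{app:noise}

\subsection{Proof of Lemma~\ref{lem:camp}}

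The generator of \eqref{Z} is $\frac12\sum_j\mathsf X_j^2$, where
\[
\mathsf X_j=\partial_{h^j}+\tfrac12\sum_{i<j}h^i\partial_{\zeta^{ij}}-\tfrac12\sum_{i>j}h^i\partial_{\zeta^{ji}},\qquad[\mathsf X_i,\mathsf X_j]=\partial_{\zeta^{ij}}\quad(i<j).
\]
These fields and brackets, together with $\partial_s$, span $\br\times\mathbb G$ at every point. By H\"ormander's theorem \cite{Hor}, distributional solutions of $\partial_sE+\frac12\sum_j\mathsf X_j^2E=0$ are smooth. Let $\mathcal Q(\rho):=\{|s|^{1/2}+|z|\le\rho\}$. By the closed graph theorem, the $C^3$-norm of a solution on $\mathcal Q(\frac12)$ is at most $C\sup_{\mathcal Q(1)}|E|$. The equation is invariant under $(s,h,\zeta)\mapsto(\rho^2s,\rho h,\rho^2\zeta)$.

Put $\rho_i:=2^{-i}\sqrt\delta$. For all real $s\le\rho_i^2$, let
\[
F_i(s,z):=\e F\big(\rho_i^2,Z^z(\rho_i^2-s)\big),\qquad E_0:=F_0,\qquad E_i:=F_i-F_{i-1}\quad(i\ge1).
\]
Each $E_i$ is a distributional solution for $s<\rho_i^2$, as one sees by approximating the terminal data by smooth functions. By the Markov property, $E_i(s,z)=\e E_i(\rho_i^2,Z^z(\rho_i^2-s))$. For $i\ge1$, the hypothesis gives $|E_i(\rho_i^2,z)|\le K(\rho_{i-1}+|z|)^\eta(1+|z|)^N$. For $i=0$ we use the growth bound on $F$. In both cases, $|E_i|\le CK\rho_i^\eta$ on $\mathcal Q(\rho_i)$.

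Let $\Pi_i$ be the Taylor polynomial of $E_i$ at the origin of weighted degree less than $\eta$, and write $r:=\sqrt s+|z|$ for $s\ge0$. By the rescaled interior estimate, the coefficients of $\Pi_i$ of weighted degree $l$ are at most $CK\rho_i^{\eta-l}$, and
\[
|E_i-\Pi_i|(s,z)\le CK\rho_i^{\eta-\lceil\eta\rceil}r^{\lceil\eta\rceil}\qquad\text{for }r\le\rho_{i+1}.
\]
So $\Pi:=\sum_i\Pi_i$ converges, with coefficients at most $CK$. If $\rho_{j+2}<r\le\rho_{j+1}$ for some $j\ge0$, then
\begin{align*}
|F-\Pi|&\le|F-F_j|+\sum_{i\le j}|E_i-\Pi_i|+\sum_{i>j}|\Pi_i|\\
&\le CK\Big(\rho_j^\eta+\rho_j^{\eta-\lceil\eta\rceil}r^{\lceil\eta\rceil}+\sum_{0\le l<\eta}\rho_j^{\eta-l}r^l\Big)\le CKr^\eta .
\end{align*}
The case $r=0$ follows by continuity. For $r>\rho_1$, the claim follows from the growth bounds on $F$ and $\Pi$.

\subsection{Proof of Theorem~\ref{thm:kol}}

We may take $M=1$, $\delta\le1$ and, after a shift of time, $t=0$. Let $u(s,y)$ be the same expectation with initial time $s$, so that $u(y)=u(0,y)$. For the diffusion $Y$ started from $y$ at time $s$, and $s\le s'$,
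\begin{equation}\label{markov}
\begin{aligned}
u(s,y)&=\e\Big[\int_s^{s'}\phi(r,Y(r))\,dr+u(s',Y(s'))\Big],\\
Du(s,y)&=\e\Big[\int_s^{s'}\mathsf J(r)^\top D\phi(r,Y(r))\,dr+\mathsf J(s')^\top Du(s',Y(s'))\Big].
\end{aligned}
\end{equation}
Here $\mathsf J=D_yY$ solves $d\mathsf J=D_ya(r,Y)\mathsf J\,dr+\sum_j\sigma_1^j\mathsf J\,dB^j$ with $\mathsf J(s)=I$. In every $L^l$, the variable $Y(r)$ is Lipschitz in $y$, and $\mathsf J(r)$ is bounded and $\beta$-H\"older in $y$. Also $\|\mathsf J(r)-I\|_l\le C_l\sqrt{r-s}$. Taking $s'=T$, we see that $u$ and $Du$ are continuous, $|u(s,y)|\le C\jy^2$, and $[u(s,\cdot)]_\beta\le C$.

\emph{Step 1: the lift.} Fix $y$, and write $R:=\jy$ and $S:=\sigma(0,y)$. For $z=(h,\zeta)\in\mathbb G$, let
\[
\Phi(s,z):=y+\int_0^sa(r,y)\,dr+Sh+\sum_{i,j}\sigma_1^j(0)\,\sigma^i(0,y)\Big(\tfrac12h^ih^j-\tfrac12\delta_{ij}s+\zeta^{ij}\Big).
\]
Fix $z$ and $0\le s\le s'\le\delta$, and put $\rho:=\sqrt{s'}+|z|\le1+|z|$. In Steps 1--3, a term $O(\mathsf b)$ is one whose $L^l$-norm, for each $l<\infty$, is at most $C\mathsf b(1+|z|)^N$, with $C$ and $N$ independent of $y,z,s,s'$.

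On $[s,s']$, let $Z(r)=(h(r),\zeta(r))$ solve \eqref{Z} with $Z(s)=z$. Let $\bar Y(r):=\Phi(r,Z(r))$, and let $Y$ be the diffusion with $Y(s)=\Phi(s,z)$. The last bracket in $\Phi$ has differential $h^idB^j$, so
\[
d\bar Y(r)=a(r,y)\,dr+\sigma(0,y+Sh(r))\,dB(r).
\]
From the definition of $\Phi$, we have $\bar Y(r)-y=O(R\rho)$ and $\bar Y(r)-y-Sh(r)=O(R\rho^2)$. With (T$_\alpha$) and $\alpha\le1$, this gives
\[
a(r,\bar Y(r))-a(r,y)=O(R\rho),\qquad\sigma(r,\bar Y(r))-\sigma(0,y+Sh(r))=O(R\rho^{2\alpha}).
\]
The time interval has length at most $\rho^2$. So the Burkholder--Davis--Gundy and Gronwall inequalities give $Y(r)-\bar Y(r)=O(R\rho^\gamma)$, and hence $Y(r)-y=O(R\rho)$. In particular, $\Delta:=Y(s')-\bar Y(s')$ satisfies
\begin{equation}\label{Delta}
\Delta=O(R\rho^\gamma),\qquad\e\Delta=\e\int_s^{s'}\big[a(r,Y(r))-a(r,y)\big]dr=O(R\rho^3).
\end{equation}

\emph{Step 2: the gradient.} Let $F^1(s,z):=Du(s,\Phi(s,z))=O(R)$. By \eqref{markov}, $F^1(s,z)-\e Du(s',Y(s'))=O(R\rho)$. By \eqref{Delta} and $[u(s',\cdot)]_\beta\le C$,
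\[
Du(s',Y(s'))-Du(s',\bar Y(s'))=O(R^{1+\beta}\rho^{\gamma\beta}).
\]
As $\gamma\beta<1$, we get $F^1(s,z)-\e F^1(s',Z(s'))=O(R^{1+\beta}\rho^{\gamma\beta})$. If $\beta>0$, Lemma~\ref{lem:camp} with exponent $\gamma\beta$ yields
\begin{equation}\label{F1}
F^1(s,z)-Du(y)=O\big(R^{1+\beta}(\sqrt s+|z|)^{\gamma\beta}\big).
\end{equation}
If $\beta=0$, this bound is immediate.

\emph{Step 3: the function.} Let $F^2(s,z):=u(s,\Phi(s,z))+\int_0^s\phi(r,y)\,dr=O(R^2)$. By \eqref{markov} and Taylor's formula at $\bar Y(s')$,
\begin{align*}
F^2(s,z)-\e F^2(s',Z(s'))={}&\e\int_s^{s'}\big[\phi(r,Y(r))-\phi(r,y)\big]dr+Du(y)^\top\e\Delta\\
&+\e\Big[\big(F^1(s',Z(s'))-Du(y)\big)^\top\Delta\Big]+O\big(R\,(R\rho^\gamma)^{1+\beta}\big).
\end{align*}
The first two terms are $O(R^2\rho^3)$. By \eqref{F1} and \eqref{Delta}, the last two are $O(R^{2+\beta}\rho^\eta)$. In both cases (a) and (b) we have $\eta\in(1,3)\setminus\{2\}$. So Lemma~\ref{lem:camp} applies to $F^2$ with $K=CR^{2+\beta}$, and gives a polynomial $\Pi$.

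\emph{Step 4: conclusion.} Put $s=0$ and $\zeta=0$. Then $\Phi$ reduces to $y_h:=y+Sh+\mathsf n(h)$, where $\mathsf n$ is quadratic and $|\mathsf n(h)|\le CR|h|^2$. Since $\eta>1$ and $u$ is $C^1$, the affine part of $\Pi(0,h,0)$ is $u(y)+Du(y)^\top Sh$. If $\eta>2$, let $\frac12Qh^{\otimes2}$ be the quadratic part of $\Pi(0,h,0)$ minus $Du(y)^\top\mathsf n(h)$. If $\eta<2$, let $Q=0$. In both cases $|Q|\le CR^{2+\beta}$, and
\begin{equation}\label{curved}
\big|u(y_h)-u(y)-Du(y)^\top(y_h-y)-\tfrac12Qh^{\otimes2}\big|\le CR^{2+\beta}|h|^\eta,\qquad|h|\le1 .
\end{equation}
Now let $\varrho\le1$ and $w':=w-\mathsf n(h)$, so that $|w'|\le CR\varrho^{\bar\gamma}$. The quantity $\rr_0[u](y;h,w)-\frac12Qh^{\otimes2}$ differs from the expression estimated in \eqref{curved} by
\[
\int_0^1\big(Du(y_h+\lambda w')-Du(y)\big)^\top w'\,d\lambda .
\]
In case (b), this is bounded by the last term of \eqref{expansion}. In case (a) we have $\bar\gamma=\gamma$. Then $[u]_\beta\le C$ and \eqref{F1} give
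\[
|Du(y_h+\lambda w')-Du(y)|\le CR|w'|^\beta+CR^{1+\beta}|h|^{\gamma\beta}\le CR^{1+\beta}\varrho^{\gamma\beta},
\]
so the integral is at most $CR^{2+\beta}\varrho^\eta$ in absolute value.

\section{Proof of Statements in Section~\ref{sec:V}}\label{app:V}

\subsection{Proof of Lemma~\ref{lem:chain}}

By (R1), equation \eqref{MV} has continuous coefficients that are Lipschitz in the state and the law. Let $\tau:=t_2-t_1\le1$. Freeze the flow of laws in \eqref{MV}, and let $Y^y$ be the solution started from $y$ at time $t_1$. Write $Y^y(t_2)=y+\sigma(t_2,y)h+w$, where $h:=B(t_2)-B(t_1)$ and
\[
w:=\int_{t_1}^{t_2}b^U\,ds+\int_{t_1}^{t_2}\big[\sigma(s,Y^y(s))-\sigma(t_2,y)\big]dB(s).
\]
Then $\|w\|_l\le C_l\jy(\tau+\tau^{\alpha+1/2})$. So the quantity $\varrho$ in \eqref{rem} satisfies $\|\varrho\|_l\le C_l\sqrt\tau$ for all $l<\infty$, uniformly in $y$. With $u^\lambda:=\frac{dU}{d\nu}(t_2,x,\mu+\lambda(m_{t_1t_2}-\mu))$, we have
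\begin{equation}\label{chain}
U(t_2,x,m_{t_1t_2})-U(t_2,x,\mu)=\int_0^1\!\!\int_\brn\Big\{Du^\lambda(y)^\top\e w+\e\,\rr_{t_2}[u^\lambda](y;h,w)\Big\}\mu(dy)\,d\lambda .
\end{equation}
For $\varrho\ge1$, the bound $|Du^\lambda|\le K\langle\cdot\rangle$ alone gives
\begin{equation}\label{large}
|\rr_{t_2}[u^\lambda](y;h,w)|\le C\jy^2\varrho^4 .
\end{equation}
Together with (R2) and $|\e w|\le C\tau\jy$, this bounds the integrand in \eqref{chain} by $C\tau\jy^q$.

Fix $y$, $\lambda$ and a sequence $(t_1,t_2)\to(t,t)$. Then $m_{t_1t_2}\to\mu$, so the arguments of $u^\lambda$ stay in a compact set. By (R3) and \eqref{large}, for each $\epsilon>0$ we have
\[
\big|\rr_{t_2}[u^\lambda](y;h,w)-\tfrac12D_\sigma^2u^\lambda(y)h^{\otimes2}\big|\le\epsilon\varrho^2+C_\epsilon\varrho^4\qquad\text{for all }h,w .
\]
Moreover, $\e[hh^\top]=\tau I$ and $\tau^{-1}\e w\to b^U(t,y,\mu)$. So the integrand in \eqref{chain}, divided by $\tau$, converges to the integrand of $\mr U(t,x,\mu)$. Dominated convergence completes the proof.

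\subsection{Proof of Theorem~\ref{thm:time}}

By Lemma~\ref{lem:drift} and Theorem~\ref{thm:rep}, $V$ satisfies (R1). Moreover, Theorem~\ref{thm:kol} applies to $u=\frac{dV}{d\nu}(t,x,\mu)$, with $a(s,y)=b^V(s,y,m^{t,\mu}(s))$ and $\beta\le k-2$. The constants are uniform for $t\le T-\delta$ and $(x,\mu)$ in bounded sets. Write $R:=\jy$ and $\rr:=\rr_t[u](y;h,w)$.

\emph{Proof of (i).} We first check (R2) and (R3).

If $\alpha>\frac12$, we may decrease $\alpha$ so that $2<\gamma<3$; this does not change $\varrho$. Case (b) of Theorem~\ref{thm:kol} gives (R2) with $q=2$. It also gives (R3), because $D_y\frac{dV}{d\nu}$ is jointly continuous.

If $\alpha=\frac12$, choose $\beta\in(0,\frac12)$ with $2+\beta\le\min\{k,q\}$. Then $\eta>2$, and case (a) gives (R2) and (R3).

If $\alpha<\frac12$, then $1<\gamma<2$. Since $k>1+2/\gamma$, we can choose $\beta\le k-2$ with $2/\gamma-1<\beta<1/\gamma$. Then $\eta>2$. Case (a), used with this $\beta$ and also with $\beta=0$, gives
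\begin{equation}\label{two}
\big|\rr-\tfrac12Qh^{\otimes2}\big|\le CR^{2+\beta}\varrho^\eta,\qquad|\rr|\le CR^2\varrho^\gamma,\qquad\varrho\le1 .
\end{equation}
The first bound gives (R3). At $\varrho_*:=R^{-1/\gamma}$, both right sides equal $CR=CR^\kappa\varrho_*^2$. Taking $w=0$ and $|h|=\varrho_*$, we get $|Q|\le CR^\kappa$. Now use the first bound in \eqref{two} for $\varrho\le\varrho_*$, and the second for $\varrho\ge\varrho_*$. As $\gamma<2<\eta$, we obtain $|\rr|\le CR^\kappa\varrho^2$. This gives (R2) for every $q\ge\kappa$.

So $V$ is $q$-regular. Let $\mu\in\pr_q$, $t_1<t_2<T$, $\tau:=t_2-t_1$ and $m:=m^{t_1,\mu}(t_2)$. By \eqref{DPP},
\begin{equation}\label{three}
\begin{aligned}
V(t_1,x,\mu)-V(t_2,x,\mu)={}&\e\int_{t_1}^{t_2}f(s,\theta_{t_1x\mu}(s))\,ds+\e\big[V(t_2,Y_{t_1x\mu}(t_2),m)-V(t_2,x,m)\big]\\
&+\big[V(t_2,x,m)-V(t_2,x,\mu)\big].
\end{aligned}
\end{equation}
Divide by $\tau$ and let $t_1,t_2\to t<T$. The optimal feedback is continuous, and $D_x^2V$ is bounded and continuous. So by \eqref{closed} and Taylor's formula, the first two terms together tend to $H(t,x,\mu,D_xV)+\frac12\Tr[\sigma\sigma^\top D_x^2V]$. By Lemma~\ref{lem:chain}, the third tends to $\mr V(t,x,\mu)$. The choices $t_1=t$ and $t_2=t$ show that $\partial_tV$ exists and that \eqref{master} holds.

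\emph{Proof of (ii).} Here $\kappa>2$, so $\gamma<2$. Take $\beta:=\min\{k,q\}-2$. Then $\eta=2\vartheta\in(1,2)$ and $\gamma\beta=\eta-\gamma<1$. Case (a) of Theorem~\ref{thm:kol} and \eqref{large} give $|\rr|\le CR^q(\varrho^{2\vartheta}+\varrho^4)$ for all $h,w$. Identity \eqref{chain} uses only the first-order regularity of $V$, and it shows that the third term in \eqref{three} is $O(\tau^\vartheta)$, uniformly for $t_2\le T-\delta$. The first two terms are $O(\tau)$.

\section{Proof of Statements in Section~\ref{sec:master}}\label{app:master}

\subsection{Proof of Theorem~\ref{thm:unique}}

Let $U$ be a regular solution on $\pr_q$, and let $\mu\in\pr_q$. Let $\bar m(s)$ be the flow of laws of \eqref{MV}, started from $\mu$ at time $t$. It is continuous in $(\pr_q,W_q)$. Put $\bar u(s,x):=U(s,x,\bar m(s))$. Then
\begin{align*}
\bar u(s+\tau,x)-\bar u(s,x)={}&\big[U(s+\tau,x,\bar m(s+\tau))-U(s+\tau,x,\bar m(s))\big]\\
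&+\big[U(s+\tau,x,\bar m(s))-U(s,x,\bar m(s))\big].
\end{align*}
By Lemma~\ref{lem:chain} and \eqref{master}, the right derivative of $\bar u$ at $s<T$ is
\[
\mr U+\partial_tU=-H(s,x,\bar m(s),D_x\bar u)-\tfrac12\Tr\big[\sigma\sigma^\top D_x^2\bar u\big].
\]
This is continuous. So $\bar u$ is a $C^{1,2}$ solution on $[t,T)$ of the Bellman equation of \eqref{game} with flow $\bar m$. It is continuous up to $T$, with $\bar u(T,\cdot)=g(\cdot,\bar m(T))$, and its Hessian is bounded. It\^o's formula gives $J_{tx}(v;\bar m)\ge\bar u(t,x)$ for every control, with equality for the feedback $\widehat v(s,\cdot,\bar m(s),D_x\bar u)$. This feedback generates $\bar m$, so $\bar m$ is an equilibrium. By Lemma~\ref{lem:known}(i), $\bar m=m^{t,\mu}$, and hence $U(t,x,\mu)=V(t,x,\mu)$. The equality extends to $\pr_2$ by continuity.

\subsection{Proof of Lemma~\ref{lem:ex}}

On $[1-\tau,2]$, the coefficient $\varsigma(s):=A(1-s)_+^\alpha$ is at most $1$. So the constants of Lemma~\ref{lem:known}(i) do not depend on $A$ there, and $\Sigma=\int_{1-\tau}^1\varsigma^2ds\le\tau$.

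System \eqref{FB} for the game \eqref{ex} is invariant under a change of sign of $(Y,P,\Lambda,v)$. By uniqueness, $m^{t,\mu}(2)$ is symmetric. The terminal cost is therefore $G(x)+\frac12x^2+\int\varphi\,dm^{t,\mu}(2)$, which is smallest at $x=0$. A player starting from $0$ stays there at no running cost by choosing $v=0$. Hence
\begin{equation}\label{V0}
V(t,0,\mu)=\e\,\varphi(Y_{t\xi}(2)).
\end{equation}
There is no noise on $[1,2]$. So the optimal path from $y$ at time $1$ has constant velocity, and its endpoint $z$ satisfies $(z-y)+G'(z)+z=0$, that is, $z=\Psi(y)$. Thus $Y_{t\xi}(2)=\Psi(Y_{t\xi}(1))$ for $t\le1$. In particular, $V(1,0,\mu)=\e\varphi(\Psi(\xi))$.

For $t=1-\tau$,
\[
Y_{t\xi}(1)=\xi+\xi\int_t^1\varsigma\,dB+\int_t^1v_{t\xi}\,ds+\int_t^1\varsigma\,(Y_{t\xi}-\xi)\,dB .
\]
We have $\|v_{t\xi}(s)\|_2\le C$ and $\|Y_{t\xi}(s)-\xi\|_2\le C\sqrt\tau$ on $[t,1]$. So the last two terms are $O(\tau)$ in $L^2$. The derivative of $\varphi\circ\Psi$ has at most linear growth, and therefore
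\[
V(1-\tau,0,\mu)=\e\,\varphi\Big(\Psi\big(\xi+\sqrt\Sigma\,\xi\mathsf N\big)\Big)+O(\tau).
\]
Expand $\varphi$ to first order at $\Psi(\xi)$. The remainder has expectation $O(\Sigma\,\e\xi^2)=O(\tau)$. The linear part $y/4$ of $\Psi$ contributes nothing, since $\mathsf N$ is centred and independent of $\xi$. What remains is \eqref{left}.

For \eqref{right}, let $\mu':=m^{1,\mu}(1+\tau)$. There is no noise after time $1$, so $W_2(\mu,\mu')\le C\tau$. By the flow property, $m^{1,\mu}(2)=m^{1+\tau,\mu'}(2)$. Lemma~\ref{lem:known}(i) then gives $W_2(m^{1,\mu}(2),m^{1+\tau,\mu}(2))\le C\tau$, and \eqref{right} follows from \eqref{V0}.

\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:time}(i) shows that (c) implies (a). Theorem~\ref{thm:unique} gives uniqueness, and shows that (a) implies (b). Suppose that (c) fails. Then $\kappa\ge2$, and so $\alpha<\frac12$. If $q<\kappa$, Example~\ref{ex:moment} contradicts (b); it satisfies (C$_k$) for every $k$. If $k\le\kappa$, Example~\ref{ex:smooth} contradicts (b); its initial distribution lies in every $\pr_q$. Finally, let $\min\{k,q\}<\kappa$. The exponent $\vartheta$ is attained by Theorem~\ref{thm:time}(ii). No larger exponent holds, by Example~\ref{ex:moment} if $q\le k$ and by Example~\ref{ex:smooth} if $k\le q$.

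\end{document}
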